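# Labels versus Residuals: Sharp Limits on Undoing the Bias of a Teacher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yamamoto and Wainwright proved that a kernel ridge student who imitates an over-regularized teacher is inconsistent, whereas one who has the teacher fit its residuals can be minimax-optimal. We determine how far this separation extends to *arbitrary* students. The teacher is a smoothing spline of order $\alpha$ with a fixed penalty. It is trained on $n$ samples from an unknown source distribution, and it reports predictions at $m$ random target covariates. We show that the minimax risk over all students is that of ordinary regression with $\min\{n,\,m^{2\alpha+1}/n^{2\alpha}\}$ labeled samples. Thus the bias can be removed if and only if $m\gg n^{2\alpha/(2\alpha+1)}$, and giving the teacher more data can harm the best student. If the teacher is instead fitted once to the residuals of a suitable function, the effective sample size becomes $\min\{n,\,m^{2\alpha+1}\}$, and further rounds do not improve it. These rates are sharp up to constants.

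## 1 Introduction

In student–teacher estimation, a model fitted to labeled data supervises a second model that has only unlabeled covariates. This arrangement underlies model compression and distillation [BCN06, HVD15], and it is often the only option when the labeled data cannot be shared. Its weakness is that the teacher's systematic errors are passed on.

**Teacher bias and residual feedback:** Yamamoto and Wainwright [YW26] study this effect for a kernel ridge regression (KRR) teacher whose penalty $\lambda>0$ stays fixed as the sample grows. In soft matching (SM), the teacher is fitted to the labels, and a KRR student is fitted to its predictions. In residual-as-teacher (RaT), the teacher is repeatedly fitted to the student's residuals. Their Theorem 2 gives kernel problems on which SM has constant risk for every student penalty, while RaT attains the minimax rate.

That lower bound concerns one family of students, and it admits two readings. The predictions of a label-trained teacher may lack the information needed to remove the bias. Or the information may be present, and a ridge student, which can only shrink further, fails to use it. Residual feedback is necessary only under the first reading.

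To our knowledge, earlier work does not decide between the two. Dao et al. [DKSM21] and Moniri and Hassani [MH25] analyze how particular students inherit a teacher's underfitting. Zhao and Zhu [ZZ23] prove lower bounds for all students, but take the teacher as the ground truth. The two closest results point in opposite directions. Dang, Patil and Rinaldo [DPR26] show that a ridge teacher's predictions do not identify the best weight for mixing teacher and student. Barzilai et al. [BMG+25] show that, for a class of kernels on $\mathbb R^d$, more than $n(d+2)$ predictions determine the training covariates. Neither gives the best attainable risk.

**Our contributions:** We answer the question for spline kernels of every integer order $\alpha$. With $n$ source samples and $m$ teacher predictions, the minimax risk is of order $(1\vee N)^{-2\alpha/(2\alpha+1)}$, where $N$ is as follows.

| Teacher is fitted to | Query points | Effective sample size $N$ | Full-data rate attained iff |
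|---|---|---|---|
| labels | random | $n\wedge m^{2\alpha+1}/n^{2\alpha}$ | $m\gtrsim n$ |
| labels | chosen in advance | $n\wedge m$ | $m\gtrsim n$ |
| residuals, once or more | random | $n\wedge m^{2\alpha+1}$ | $m\gtrsim n^{1/(2\alpha+1)}$ |

Each reading is therefore correct in its own range. When $n^{1/(2\alpha+1)}\lesssim m\lesssim n^{2\alpha/(2\alpha+1)}$, every student of the label-trained teacher has constant risk, while a single residual fit yields the full-data rate. When $m\asymp n$, the label-trained teacher already suffices.

The main step is the lower bound. It builds on the leave-one-out lemma of Craven and Wahba [CW79], by which a sample with zero residual does not move a spline fit. We show that a constant fraction of the sample can be hidden in this way from $m$ exact predictions, except near rare clusters of query points.

**Paper organization:** Section 2 sets up the problem. Section 3 states the results, and Section 4 proves them. Section 5 discusses their limitations. Two technical estimates are proved in the appendices.

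## 2 Problem and method formulation

We describe the data in Section 2.1 and the minimax risks in Section 2.2. Section 2.3 introduces the identities on which our students are based.

### 2.1 Source/target data and the teacher

Fix an integer $\alpha\ge1$. Let $\mathcal H$ be the Sobolev space on $[0,1]$ with norm $\|f\|_{\mathcal H}^2=\sum_{j<\alpha}f^{(j)}(0)^2+\int_0^1(f^{(\alpha)})^2$. Its reproducing kernel [Wah90] is

$$\mathcal K(t,x)=\sum_{j<\alpha}\frac{t^jx^j}{j!^2}+\int_0^{t\wedge x}\frac{(t-z)^{\alpha-1}(x-z)^{\alpha-1}}{(\alpha-1)!^2}\,dz .$$

Writing $\int_0^t=\int_0^x-\int_t^x$ when $x>t$ gives

$$\mathcal K(t,x)=P(t,x)+\frac{(-1)^\alpha}{(2\alpha-1)!}(x-t)_+^{2\alpha-1},\tag{1}$$

where $P$ is a polynomial of degree at most $2\alpha-1$ in each variable. We write $\mathcal K_t=\mathcal K(t,\cdot)$ and $\mathsf Tu=\int_0^1u(t)\mathcal K_t\,dt$. Since $\mathcal K(x,x)\le4$, we have $\|f\|_\infty\le2\|f\|_{\mathcal H}$.

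Fix $\lambda,R,\sigma>0$ and $B>1$. The *source data* $(x_i,y_i)_{i=1}^n$ are i.i.d. from an unknown law in the class $\mathcal P$ defined by three conditions:

- The covariate has a density $p$ with $p\ge1/B$ and $\|p\|_{\mathcal H}\le B$.
- The regression function satisfies $\|f^*\|_{\mathcal H}\le R$.
- The conditional law of the response has no atoms, and its variance is at most $\sigma^2$.

The target distribution is uniform on $[0,1]$. Unless stated otherwise, the target covariates, or *query points*, $\tilde x_1,\dots,\tilde x_m$ are i.i.d. uniform and independent of the source data.

In a *call* to the teacher, the student submits a function $f^0\in\mathcal H$. The teacher computes

$$\hat g=\arg\min_{g\in\mathcal H}\Big\{\frac1n\sum_{i=1}^n\big(y_i-f^0(x_i)-g(x_i)\big)^2+\lambda\|g\|_{\mathcal H}^2\Big\}$$

and returns $\hat g(\tilde x_1),\dots,\hat g(\tilde x_m)$. SM makes one call, with $f^0=0$. Up to a sign, each RaT iteration is one call with $f^0$ equal to the current student.

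### 2.2 Minimax risks

A *student* is any measurable, possibly randomized, procedure that sees the query points and the teacher's answers, and outputs a function $\hat f$. It knows $n$ and $(\alpha,\lambda,R,\sigma,B)$. Its worst-case risk is $\sup_{\mathcal P}\mathbb E\|\hat f-f^*\|_2^2$, where $\|\cdot\|_2$ is the norm of $L^2[0,1]$. We consider the infimum of this risk over three classes of students:

- $\mathfrak M_{\rm lab}(n,m)$: the student makes one call, with $f^0=0$.
- $\mathfrak M_{\rm des}(n,m)$: the same, but the student chooses the $m$ query points before seeing any answer.
- $\mathfrak M_K(n,m)$: the student makes $K$ calls, and each $f^0$ may depend on the query points and on earlier answers.

The constants $c,C>0$, and those implicit in $\asymp$ and $\lesssim$, depend only on $(\alpha,\lambda,R,\sigma,B)$. We set

$$\Phi(N)=(1\vee N)^{-2\alpha/(2\alpha+1)},$$

which is the usual minimax rate with $N$ labeled samples.

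### 2.3 What a call reveals

The teacher's normal equations state that

$$\lambda\hat g(t)=\mu(\mathcal K_t),\qquad\text{where }\ \mu(\phi)=\frac1n\sum_{i=1}^n\big(y_i-f^0(x_i)-\hat g(x_i)\big)\phi(x_i).$$

A call therefore reveals $\mu(\phi)$ for every $\phi$ in $V=\operatorname{span}\{\mathcal K_{\tilde x_j}:j\le m\}$.

**Local averages:** Take query points $t_0<\dots<t_{2\alpha}$. By (1), the divided difference of $t\mapsto\mathcal K_t$ at these points is a nonzero multiple of a B-spline. Hence $V$ contains a probability density $\phi$ satisfying

$$\phi>0\ \text{ on }(t_0,t_{2\alpha}),\qquad \phi=0\ \text{ elsewhere},\qquad \phi\le\frac{2\alpha}{t_{2\alpha}-t_0}.\tag{2}$$

These are standard properties of B-splines [dB01, Ch. IX].

**The population teacher:** Let $\bar g\in\mathcal H$ be the unique solution of $\lambda\bar g=\mathsf T\big(p(f^*-f^0-\bar g)\big)$, and put $\Delta=\hat g-\bar g$. Appendix A shows that, for fixed $f^0$ with $\|f^0\|_\infty\le1$,

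$$\max_{j\le\alpha}\|\bar g^{(j)}\|_\infty\le C,\qquad \mathbb E\|\Delta\|_{\mathcal H}^2\le\frac Cn,\qquad \mathbb E\big[\|\Delta\|_{\mathcal H}^2\mid x_1^n\big]\le C.\tag{3}$$

In terms of $u=p(f^*-\bar g)$, we have

$$f^*=\lambda^{-1}\mathsf T(u-pf^0)+u/p.\tag{4}$$

All of our students substitute estimates $\hat u$ and $\hat p$ into (4), with $\hat p$ clipped to $[1/B,2B]$. Since $u$ is bounded, the result satisfies

$$\|\hat f-f^*\|_2\le C\big(\|\hat u-u\|_2+\|\hat p-p\|_2\big).\tag{5}$$

Local averages estimate $u$ well in all three models. The models differ in what they reveal about $p$.

## 3 Main results

We treat the label-trained teacher in Section 3.1 and residual feedback in Section 3.2.

### 3.1 Arbitrary students of a label-trained teacher

> **Theorem 1 (Limits of learning from predictions).** Let $n,m\ge1$.
>
> (a) With random query points, $\ \mathfrak M_{\rm lab}(n,m)\asymp\Phi\big(n\wedge m^{2\alpha+1}/n^{2\alpha}\big)$.
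>
> (b) With chosen query points, $\ \mathfrak M_{\rm des}(n,m)\asymp\Phi(n\wedge m)$.
>
> (c) Suppose that $\tilde x_j=(j-\frac12)/m$, that $n\ge2$, and that $m\le c_0n/\log n$ for a small enough constant $c_0$. Then every student of the label-trained teacher has worst-case risk at least $c$.
>
> If $R\ge C_0\sigma$, where $C_0$ depends only on $(\alpha,\lambda)$, the lower bounds remain valid when the conditional variance is known to equal $\sigma^2$ everywhere.

Section 4.1 proves the lower bounds, and Section 4.3 proves the upper bounds. Since $B$ may be arbitrarily close to one, a slight unknown covariate shift is enough for these conclusions. Part (a) has three regimes.

**Irremovable bias:** For $m\lesssim n^{2\alpha/(2\alpha+1)}$, the risk is of constant order. No student then improves on the zero function by more than a constant factor.

**Partial recovery:** For $n^{2\alpha/(2\alpha+1)}\ll m\ll n$, consistency is possible at a slow rate. About $n(m/n)^{2\alpha+1}$ of the $n$ intervals of length $1/n$ contain $2\alpha+1$ query points. By (2), each such cluster tells the student whether a short interval is free of source covariates, and this is worth about one sample from $p$. The theorem shows that no use of the predictions gives a better rate. In this regime the risk *increases* with $n$.

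**No separation:** For $m\gtrsim n$, a student of the label-trained teacher attains the full-data rate $\Phi(n)$.

### 3.2 One residual call is optimal

> **Theorem 2 (Limits of residual feedback).** For all $n,m,K\ge1$, with constants independent of $K$,
> $$\mathfrak M_K(n,m)\asymp\Phi\big(n\wedge m^{2\alpha+1}\big)\asymp n^{-2\alpha/(2\alpha+1)}+m^{-2\alpha}.$$

The proof is in Section 4.2. The optimal student is not the RaT fixed point. It submits one function that alternates between $0$ and $1$, in the manner of a pilot signal in channel estimation. Local averages measure $u$ where the pilot is $0$, and they measure $u-p$ where it is $1$.

Thus $\mathfrak M_{\rm lab}$ and $\mathfrak M_1$ have the same budget of one teacher fit and $m$ predictions. Yet for $\alpha=1$ and $n^{1/3}\le m\le n^{2/3}$, the first is of order $1$ and the second is of order $n^{-2/3}$.

## 4 Proofs

We begin with the lower bounds in Theorem 1. We then prove Theorem 2, whose main lemma is reused for the upper bounds in Theorem 1.

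### 4.1 Proof of the lower bounds in Theorem 1

Let $N$ be the argument of $\Phi$ in cases (a) and (b), and let $N=1$ in case (c). In case (b) we may condition on the student's randomness, so that the query points are fixed. The construction involves an integer $k\ge1$ and a number $\delta\in(0,1/4]$. Until these are chosen, constants do not depend on them.

**A family with a common population teacher:** Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, such that $|\psi|\le1/2$ and $\psi(1-x)=-\psi(x)$. Let $I_j=[(j-1)/k,j/k]$. For $\tau\in\{-1,1\}^k$, define

$$b_\tau(x)=k^{-\alpha}\sum_{j=1}^k\tau_j\psi(kx-j+1),\qquad \theta_\tau=\delta(1+b_\tau),\qquad p_\tau=\frac{\omega}{1-\theta_\tau},$$

where $\omega\in[1-\frac32\delta,\,1-\frac12\delta]$ normalizes $p_\tau$. Flipping $\tau_j$ reflects $b_\tau$ within $I_j$, so $\omega$ does not depend on $\tau$. Neither does $b_\tau^2$. For $s>0$, we may therefore define two functions that are free of $\tau$:

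$$h=\frac{s}{\sqrt{(1-\delta)^2-\delta^2b_\tau^2}}\ \ge s,\qquad \bar g=\lambda^{-1}\omega\,\mathsf Th .$$

Draw $x_i\sim p_\tau$. Call the sample an *echo* with probability $\theta_\tau(x_i)$, and call it *regular* otherwise. Set

$$y_i=\bar g(x_i)+\zeta_i+\mathbf 1\{i\text{ is regular}\}\,h(x_i)\big(1+\sqrt{1-2\delta}\;\xi_i\big),$$

where $\xi_i\sim N(0,1)$ and $\zeta_i\sim\mathrm{Unif}[-s/\sqrt n,s/\sqrt n]$ are independent of everything else.

The regression function is $f_\tau=\bar g+(1-\theta_\tau)h$. Since $p_\tau(f_\tau-\bar g)=\omega h$, the function $\bar g$ is the population teacher for every $\tau$. The conditional variance is

$$h^2(1-\theta_\tau)(1+\theta_\tau-2\delta)+\frac{s^2}{3n}=s^2\Big(1+\frac1{3n}\Big).$$

The derivatives of $b_\tau$ up to order $\alpha$ are uniformly bounded. Hence $\|p_\tau-1\|_{\mathcal H}\le C\delta$ and $\|f_\tau\|_{\mathcal H}\le C_0s$, with $C_0$ depending only on $(\alpha,\lambda)$. We take

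$$s=\min\big\{R/C_0,\ \sigma(1+\tfrac1{3n})^{-1/2}\big\}.$$

The family then lies in $\mathcal P$ for small $\delta$, and its variance is exactly $\sigma^2$ when $R\ge C_0\sigma$.

Equivalently, each sample is regular with probability $\omega$. Given the types, the covariates are independent. Regular covariates are uniform, and echo covariates have density $\nu_\tau=p_\tau\theta_\tau/(1-\omega)$. If $\tau'$ differs from $\tau$ only in coordinate $j$, then

$$\tfrac16\le\nu_\tau\le6,\qquad |\nu_\tau-\nu_{\tau'}|\le Ck^{-\alpha}\mathbf 1_{I_j}.\tag{6}$$

**The exposed set:** Let $L=\lceil8\alpha\log(16\alpha)\rceil$. Partition $[0,1]$ into $G=\lfloor n/L\rfloor$ equal *blocks*, and partition each block into $4\alpha$ equal *cells*.

- A block is *deficient* if one of its cells contains no regular covariate.
- A block is a *barrier* if it is not deficient and contains no query point.
- A *run* is a maximal string of consecutive non-barrier blocks.

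The *exposed set* $\mathcal E$ is the union of the runs that contain $0$, contain $1$, or contain more than $2\alpha$ query points. If $n<L$, we put $\mathcal E=[0,1]$, and the two lemmas below are trivial.

Let $\mathrm{Reg}$ index the regular samples. Let $\mathrm{Hid}$ index the *hidden* echoes, meaning those outside $\mathcal E$. Deleting the hidden echoes gives the teacher

$$\hat g^-=A^{-1}\frac1n\sum_{i\notin\mathrm{Hid}}y_i\mathcal K_{x_i},\qquad A=\lambda I+\frac1n\sum_{i\notin\mathrm{Hid}}\mathcal K_{x_i}\otimes\mathcal K_{x_i}.$$

Write $\mathbb P_\tau$ for the law of $(\tilde x_j,\hat g(\tilde x_j))_{j\le m}$. Write $\mathbb P_\tau^-$ for the same law with $\hat g^-$ in place of $\hat g$.

> **Lemma 1 (The exposed set is small).** In all three cases, $n\,\mathbb E|\mathcal E|\le C(1\vee N)$.

> **Lemma 2 (Hidden echoes can be deleted).** For every $\tau$, $\ \mathrm{TV}(\mathbb P_\tau,\mathbb P_\tau^-)\le C\delta^{1/4}$.

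We first deduce the lower bounds from these lemmas.

**Reduction to the exposed echoes:** The predictions of $\hat g^-$ are a function, not depending on $\tau$, of two groups of variables. The first group consists of the query points, the types, the regular covariates, and $(\xi,\zeta)$. Its law is free of $\tau$, and it determines $\mathcal E$. The second group consists of the echo covariates, each replaced by a blank symbol when it falls outside $\mathcal E$.

Condition on the first group, and let $\tau,\tau'$ differ only in coordinate $j$. Put $d=\nu_\tau-\nu_{\tau'}$, so that $\int_{\mathcal E}d=-\int_{\mathcal E^c}d$. By (6), the $\chi^2$-divergence for one censored echo is

$$\int_{\mathcal E}\frac{d^2}{\nu_{\tau'}}+\frac{|\int_{\mathcal E}d|\;|\int_{\mathcal E^c}d|}{\int_{\mathcal E^c}\nu_{\tau'}}\le Ck^{-2\alpha}|\mathcal E\cap I_j|,$$

where the second term is absent if $\mathcal E=[0,1]$. The chain rule and data processing give

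$$\mathrm{KL}(\mathbb P_\tau^-\,\|\,\mathbb P_{\tau'}^-)\le Cnk^{-2\alpha}\,\mathbb E|\mathcal E\cap I_j|.$$

Let $\mathrm{TV}_j$ be the maximum of $\mathrm{TV}(\mathbb P_\tau,\mathbb P_{\tau'})$ over such pairs. The two lemmas, together with Pinsker's and Jensen's inequalities, yield

$$\frac1k\sum_{j=1}^k\mathrm{TV}_j\le C\delta^{1/4}+C\sqrt{(1\vee N)\,k^{-2\alpha-1}}.$$

The right side is at most $1/2$ if $\delta$ is a small constant and $k=\lceil C_1(1\vee N)^{1/(2\alpha+1)}\rceil$ with $C_1$ large.

On $I_j$, the function $f_\tau$ depends only on $\tau_j$. Its two versions are at squared $L^2$ distance at least $c\delta^2k^{-2\alpha-1}$. Following Assouad's method [Tsy09], decode $\tau_j$ as the version nearer to $\hat f$. For uniformly distributed $\tau$, this decoder errs with probability at least $(1-\mathrm{TV}_j)/2$, and each error costs at least a quarter of the squared distance. The risk is therefore at least $c\delta^2k^{-2\alpha}\ge c'\Phi(N)$, as claimed.

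#### 4.1.1 Proof of Lemma 1

Since $\omega\ge1/2$, any $j$ given cells are all free of regular covariates with probability at most $e^{-jL/(8\alpha)}$. A union bound over one cell per block gives

$$\mathbb P(j\text{ given blocks are all deficient})\le\big(4\alpha e^{-L/(8\alpha)}\big)^j\le4^{-j}.\tag{7}$$

**Case (a):** If $m>G/4$, then $N\ge cn$, and $|\mathcal E|\le1$ suffices. Otherwise, $j$ given blocks all contain query points with probability at most $(m/G)^j\le4^{-j}$. Combine this with (7), using independence and a union bound over the two ways in which each block can fail to be a barrier. We find that $j$ given blocks are all non-barriers with probability at most $2^{-j}$. In particular, the runs containing $0$ or $1$ have expected total length at most $2/G$.

Now fix a string of $\ell$ blocks. Any $2\alpha+1$ given query points all fall in it with probability $(\ell/G)^{2\alpha+1}$. Conditionally on their positions, the preceding bound applies to the blocks of the string that they do not occupy, of which there are at least $\ell-2\alpha-1$. The string is thus a run with more than $2\alpha$ query points with probability at most $(m\ell/G)^{2\alpha+1}2^{2\alpha+1-\ell}$. There are at most $G$ strings of $\ell$ blocks, each of length $\ell/G$, so

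$$\mathbb E|\mathcal E|\le\frac2G+C\Big(\frac mG\Big)^{2\alpha+1}\sum_{\ell\ge1}\ell^{2\alpha+2}2^{-\ell}\le\frac{C(1\vee N)}n .$$

**Case (b):** Mark the first block, the last block, and every block that contains a query point. Then $\mathcal E$ is covered by the marked blocks and the strings of deficient blocks adjacent to them. By (7), each such string has at most $1/3$ of a block in expectation. Hence $\mathbb E|\mathcal E|\le\min\{1,\,2(m+2)/G\}$.

**Case (c):** Put $\ell_0=\lceil\log_2n\rceil$. By (7), with probability at least $1-1/n$ there are no $\ell_0$ consecutive deficient blocks. For small $c_0$, at least $\ell_0$ whole blocks separate the query points from each other and from the endpoints. On this event, $\mathcal E$ consists only of the deficient strings at the two ends. Thus $\mathbb E|\mathcal E|\le1/n+1/G$. ∎

#### 4.1.2 Proof of Lemma 2

We show that the effect of the hidden echoes on all $m$ predictions can be reproduced by a small change in the Gaussian variables $\xi$. Write $\|v\|_{\rm Reg}^2=\sum_{i\in\rm Reg}v(x_i)^2$.

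**Step 1: regular samples control splines outside $\mathcal E$.** Let $V^+$ be the span of $V$ and the functions $\mathcal K_t$ with $t\in\mathcal E$. In each barrier, select one regular covariate from each odd-numbered cell, and call these $2\alpha$ points its *anchors*.

A *piece* is either a single barrier or a run outside $\mathcal E$. The pieces partition $\mathcal E^c$. A run outside $\mathcal E$ lies between two barriers, and its anchors are defined to be theirs. Appendix B shows that, for a piece $S$ with $\ell_S$ blocks,

$$\sup_S|v|\le C\,\ell_S^{2\alpha-1}\max_{\text{anchors }x_i\text{ of }S}|v(x_i)|\qquad\text{for all }v\in V^+.\tag{8}$$

Let $D_S$ be the number of echoes in $S$, and put $\Gamma^2=\sum_SD_S^2\,\ell_S^{4\alpha-2}$. Each anchor serves at most three pieces, and there are at most $n$ pieces. The Cauchy–Schwarz inequality therefore gives

$$\sum_{i\in\rm Hid}|v(x_i)|\le C\Gamma\|v\|_{\rm Reg}\quad\text{for }v\in V^+,\qquad |\mathrm{Hid}|\le\sqrt n\,\Gamma.\tag{9}$$

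We next bound $\mathbb E\Gamma^2$. Let $n_e$ be the total number of echoes. Given the query points, the types and the regular covariates, $D_S$ is binomial with mean at most $6n_e\ell_S/G$, by (6). Its conditional second moment is thus at most $C\ell_S^2\,n_e/n$.

A run outside $\mathcal E$ has at most $2\alpha$ blocks containing query points, and its other blocks are deficient. Condition on the query points and apply (7). A given string of $\ell$ blocks is then a piece with probability at most $4^{2\alpha-\ell}$. Also, $\mathbb E(n_e/n)^2\le\mathbb E(n_e/n)\le2\delta$. Summing over strings and using Cauchy–Schwarz again,

$$\mathbb E\Gamma^2\le CG\sum_{\ell\ge1}\ell^{4\alpha}\sqrt{2\delta}\;2^{2\alpha-\ell}\le C\sqrt\delta\,n.\tag{10}$$

**Step 2: passing to the teacher's weight functions.** Let $w\in A^{-1}V$. By the definition of $A$, we can write $w=v+r$, where $v\in V^+$ and

$$r=-\frac1{\lambda n}\sum_{i\in\rm Reg}w(x_i)\mathcal K_{x_i},\qquad\text{so that}\quad\|r\|_\infty\le\frac{C\|w\|_{\rm Reg}}{\sqrt n}.$$

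It follows that $\|v\|_{\rm Reg}\le C\|w\|_{\rm Reg}$. Applying the first bound in (9) to $v$ and the second to $r$, we obtain

$$\sum_{i\in\rm Hid}|w(x_i)|\le C\Gamma\|w\|_{\rm Reg}.$$

So $(w(x_i))_{i\in\rm Reg}\mapsto(w(x_i))_{i\in\rm Hid}$ is a well-defined linear map from a subspace of $\ell^2(\mathrm{Reg})$ to $\ell^1(\mathrm{Hid})$, with norm at most $C\Gamma$. Extend it by zero on the orthogonal complement, and let $\Lambda$ be its transpose. For all $a\in\mathbb R^{\rm Hid}$ and $w\in A^{-1}V$,

$$\sum_{i\in\rm Hid}a_iw(x_i)=\sum_{i\in\rm Reg}(\Lambda a)_iw(x_i),\qquad\|\Lambda a\|_2\le C\Gamma\|a\|_\infty.\tag{11}$$

**Step 3: moving the echoes into the noise.** For $i\in\mathrm{Hid}$, let $a_i=y_i-\hat g(x_i)=\zeta_i-\Delta(x_i)$. By (3), $\mathbb E\|a\|_\infty^2\le C/n$. The normal equations for $\hat g$ can be written as

$$A\hat g=A\hat g^-+\frac1n\sum_{i\in\rm Hid}a_i\mathcal K_{x_i}.$$

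Take the inner product with $w_j=A^{-1}\mathcal K_{\tilde x_j}$ and apply (11). This gives

$$\hat g(\tilde x_j)=\underbrace{\frac1n\sum_{i\notin\rm Hid}y_iw_j(x_i)}_{\hat g^-(\tilde x_j)}+\frac1n\sum_{i\in\rm Reg}(\Lambda a)_iw_j(x_i),\qquad j=1,\dots,m.$$

Let $\mathcal F$ be generated by the query points, all covariates and types, and $\zeta$. Given $\mathcal F$, the predictions of $\hat g^-$ are a fixed function of the standard Gaussian vector $\xi=(\xi_i)_{i\in\rm Reg}$. By the last display, the predictions of $\hat g$ are the *same* function of $\xi+\eta$, where

$$\eta_i=\frac{(\Lambda a)_i}{\sqrt{1-2\delta}\;h(x_i)}.$$

The teacher is linear in the labels, and $\Lambda$ is $\mathcal F$-measurable. Hence $\eta=z+M\xi$ for an $\mathcal F$-measurable vector $z$ and matrix $M$. By (11),

$$\rho^2:=\|z\|_2^2+\|M\|_F^2=\mathbb E\big[\|\eta\|_2^2\mid\mathcal F\big]\le C\Gamma^2\,\mathbb E\big[\|a\|_\infty^2\mid\mathcal F\big].$$

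If $\rho\le1/2$, the conditional KL divergence of the law of $\xi+\eta$ from that of $\xi$ is

$$\tfrac12\rho^2+\operatorname{tr}M-\log\det(I+M)\le\tfrac12\rho^2+\sum_{j\ge2}\frac{\|M\|_F^j}{j}\le\tfrac32\rho^2 .$$

By Pinsker's inequality, the conditional total variation distance is at most $2\rho$. This bound is trivial when $\rho>1/2$. Averaging over $\mathcal F$ and using (10), we conclude that

$$\mathrm{TV}(\mathbb P_\tau,\mathbb P_\tau^-)\le2\,\mathbb E\rho\le C\big(\mathbb E\Gamma^2\big)^{1/2}\big(\mathbb E\|a\|_\infty^2\big)^{1/2}\le C\delta^{1/4}.\qquad∎$$

### 4.2 Proof of Theorem 2

#### 4.2.1 Upper bound with one call

**A partition adapted to the query points:** Cut an interval $J$ into $4\alpha+1$ equal parts, and call the even-numbered parts *windows*. The first $\alpha$ are its *left* windows, and the other $\alpha$ are its *right* windows. Cut each window into $2\alpha+1$ equal parts, and call $J$ *full* if each of these contains a query point. Then

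$$\mathbb P(J\text{ is not full})\le Ce^{-cm|J|}.$$

By (2), each window of a full interval supports a density $\phi\in V$ with $\phi\le C/|J|$. We fix one such density per window.

If $[0,1]$ is not full, the student outputs zero, which contributes at most $Ce^{-cm}$ to the risk. All expectations below are restricted to the complementary event.

Let $k=\lceil n^{1/(2\alpha+1)}\rceil$. Starting from $[0,1]$, bisect an interval whenever both halves are full and have length at least $1/k$. This produces at most $k$ *leaves*, all of them full. Let $J(x)$ be the leaf containing $x$. A leaf of length at least $2/k$ has a half that is not full, so

$$\mathbb E|J(x)|^{2\alpha}\le(2/k)^{2\alpha}+C\sum_{j\ge0}2^{-2\alpha j}e^{-cm2^{-j}}\le C\big(k^{-2\alpha}+m^{-2\alpha}\big).\tag{12}$$

**Reconstruction:** Fix a side, left or right, and a leaf $J$. If $Q$ is a polynomial of degree less than $\alpha$, then each integral $\int Q\phi$ is a value of $Q$ in the corresponding window. The windows are at least $|J|/(4\alpha+1)$ apart, so Lagrange interpolation gives

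$$\sup_J|Q|\le C\max_\phi\Big|\int Q\phi\Big|,\tag{13}$$

where the maximum is over the $\alpha$ densities on that side. Hence there is a unique such $Q$ with $\int Q\phi=\mu(\phi)$ for all of them. Let $\hat U$ be the function that equals this polynomial on each leaf.

> **Lemma 3 (Local averages).** Suppose that $f^0$ depends only on the query points, satisfies $\|f^0\|_\infty\le1$, and equals a constant $\kappa$ on all windows of the chosen side. Then
> $$\mathbb E\|\hat U-(u-\kappa p)\|_2^2\le C\,\Phi\big(n\wedge m^{2\alpha+1}\big).$$

To obtain the upper bound, submit a smooth $f^0:[0,1]\to[0,1]$ that is $0$ on all left windows and $1$ on all right windows. Set $\hat u=\hat U^{\rm left}$ and $\hat p=\hat U^{\rm left}-\hat U^{\rm right}$. Lemma 3 and (5) then give the claim.

**Proof of Lemma 3:** Condition on the query points, and put $U=u-\kappa p$. Let $\mathsf P_n$ and $\mathsf P$ denote the empirical and population source averages. For a density $\phi$ on the chosen side of a leaf $J$,

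$$\mu(\phi)-\int U\phi=(\mathsf P_n-\mathsf P)\big[(y-f^0-\bar g)\phi\big]-\int\Delta\,\phi\,p-\big\langle\Delta,\,(\mathsf P_n-\mathsf P)[\phi(x)\mathcal K_x]\big\rangle_{\mathcal H}.$$

The first term has second moment at most $C\|\phi\|_2^2/n\le C/(n|J|)$. So does the third, by conditioning on $x_1^n$ and using the last bound in (3). The middle term has second moment at most $C\,\mathbb E\|\Delta\|_\infty^2\le C/n$. By (13), these errors contribute at most $C/n$ per leaf to the expected squared error, and at most $Ck/n$ in total.

It remains to bound the error of reconstruction from the exact averages $\int U\phi$. On a leaf $J$, the function $U$ is uniformly within $C|J|^{\alpha-1/2}\|U^{(\alpha)}\|_{L^2(J)}$ of its Taylor polynomial of degree $\alpha-1$. The reconstruction reproduces this polynomial. By (13), the total squared error is at most

$$C\int_0^1|J(x)|^{2\alpha}\,U^{(\alpha)}(x)^2\,dx.$$

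The product rule and (3) give $|U^{(\alpha)}|\le C\big(1+|p^{(\alpha)}|+|f^{*(\alpha)}|\big)$. This bound is square-integrable and does not depend on the query points. Taking expectations and applying (12) completes the proof. ∎

#### 4.2.2 Lower bound for any number of calls

The bound $c\Phi(n)$ holds even for a student who sees the whole source sample. This is classical, and it also follows from the Assouad argument in Section 4.1 with all echo covariates revealed.

For the term $m^{-2\alpha}$, take $p=1$ and Gaussian noise. Reveal the source covariates and the noise variables to the student. By linearity, every answer is then determined by known quantities and by the teacher's $m$ predictions for the noiseless labels $f^*(x_1^n)$. These predictions are $m$ linear functionals of $f^*$.

Let $W$ be the span of the $2m$ functions $\psi(2mx-j)$, for $0\le j<2m$. On $W$ we have $\|f\|_{\mathcal H}\le Cm^\alpha\|f\|_2$. Draw $f^*$ uniformly from the $L^2$-sphere in $W$ of radius $r_0=cm^{-\alpha}$, so that $\|f^*\|_{\mathcal H}\le R$.

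Given the revealed variables and the query points, the functionals vanish on a subspace $W_0\subset W$ of dimension at least $m$. Changing the sign of the $W_0$-component of $f^*$ preserves both the prior and all answers. The Bayes risk is therefore at least the expected squared norm of that component, which is at least $r_0^2/2$. ∎

### 4.3 Proof of the upper bounds in Theorem 1

By discarding query points, we may assume that $m\le n$. We may also assume that $m\ge4\alpha+2$, since otherwise the zero estimate suffices. Lemma 3 with $f^0=0$ estimates $u$ with risk $C\Phi(n\wedge m^{2\alpha+1})\le C\Phi(N)$. By (5), it remains to estimate $p$ with risk $C\Phi(N)$. We do so from the frequency of empty intervals, the principle behind dilution assays.

**Detecting empty intervals:** Partition $[0,1]$ into $n$ equal bins $B_1,\dots,B_n$. In case (a), call a bin a *probe* if it contains at least $2\alpha+1$ query points. This has probability

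$$q\ge\binom m{2\alpha+1}n^{-2\alpha-1}\Big(1-\frac1n\Big)^m\ge\frac{cN}n .$$

In a probe $B_l$, take the $2\alpha+1$ query points with the smallest indices. Let $O_l$ be the open interval that they span, and let $\phi_l$ be their density from (2). Then

$$\mu(\phi_l)=\lambda\,\phi_l(x_1^n)^\top(\mathbf K+n\lambda I)^{-1}y,$$

where $\mathbf K$ is the source kernel matrix. This vanishes if $O_l$ contains no source covariate. Otherwise, given all covariates, it is a nonzero linear form in independent atomless variables, and so it is almost surely nonzero. The student therefore observes

$$Z_l=\mathbf 1\{B_l\text{ is a probe and }O_l\text{ contains no source covariate}\}.$$

**Mean and covariance:** Given the assignment of query points to bins, the intervals $O_l$ are independent, and each is spanned by $2\alpha+1$ uniform points of its bin. Let $Y$ be the range of $2\alpha+1$ independent uniform variables on $[0,1]$, and put $F(z)=\mathbb Ee^{-zY}$. This function is smooth, and $F'<0$.

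Define $\tilde v=Z_l/q$ on $B_l$. Given $O_l$, that interval is empty with probability $(1-\int_{O_l}p)^n$. We have $|(1-z/n)^n-e^{-z}|\le1/n$ for $z\in[0,n]$. Hence, for $x\in B_l$,

$$|\mathbb E\tilde v(x)-F(p(x))|\le\frac1n+\int_{B_l}|p'|,\qquad\text{so that}\quad\|\mathbb E\tilde v-F\circ p\|_2\le\frac Cn .$$

Two distinct bins are both probes with probability at most $q^2$, because the count in one is stochastically decreasing in the count in the other. The emptiness of two disjoint intervals is also negatively correlated, since $(1-a-a')^n\le(1-a)^n(1-a')^n$. It follows that $\operatorname{cov}(Z_l,Z_{l'})\le0$ for $l\ne l'$.

Now let $\|e\|_2=1$. Splitting the bins according to the sign of $\int_{B_l}e$ gives

$$\operatorname{var}\Big(\int\tilde v\,e\Big)\le\frac2q\sum_{l=1}^n\Big(\int_{B_l}e\Big)^2\le\frac2{nq}.$$

**The density estimate:** Let $\hat v$ be the $L^2$-projection of $\tilde v$ onto piecewise polynomials of degree less than $\alpha$ on $k'=\lceil N^{1/(2\alpha+1)}\rceil$ equal intervals. We may assume that $N\ge1$, since otherwise the zero estimate again suffices. The chain rule gives $\|F\circ p\|_{\mathcal H}\le C$, and so

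$$\mathbb E\|\hat v-F\circ p\|_2^2\le C\Big((k')^{-2\alpha}+n^{-2}+\frac{k'}{nq}\Big)\le C\Phi(N).$$

Clip $\hat v$ to $F([1/B,2B])$, where $F^{-1}$ is Lipschitz, and set $\hat p=F^{-1}\circ\hat v$. This proves the upper bound in (a).

In case (b), use $\lceil m/2\rceil$ uniform query points to estimate $u$. Choose $\lfloor m/(4\alpha+2)\rfloor$ bins uniformly without replacement as the probes, and place $2\alpha+1$ independent uniform points in each. Then $nq\ge cm$, and two bins are again both probes with probability at most $q^2$. The rest of the argument is unchanged. ∎

## 5 Discussion

For spline teachers, the separation found in [YW26] holds against all students precisely when $m\lesssim n^{2\alpha/(2\alpha+1)}$. It weakens to a polynomial gap in rates for larger $m$, and it disappears at $m\asymp n$. The advantage of residual feedback is that it measures the source density, and one call does this at the optimal rate.

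Several questions remain open. First, our lower bounds allow a known constant noise variance, but they use noise whose shape is unknown and may depend on $x$ and $n$. They do not cover noise known to be Gaussian, for which the threshold may be lower. Second, the students in Theorem 1 test whether a combination of predictions is exactly zero. The lower bounds remain valid for rounded predictions, but we have not determined the precision that the upper bounds require. Third, the exponent $2\alpha+1$ in the effective sample size is the number of knots of a B-spline. Its analogue in higher dimensions is unknown, as is the dependence of the rates on a penalty $\lambda$ that decreases with $n$.

## Appendix A: Proof of the bounds (3)

Let $\Sigma=\mathbb E[\mathcal K_{x_1}\otimes\mathcal K_{x_1}]$, and let $\hat\Sigma$ be its empirical version. We have

$$\bar g=(\lambda I+\Sigma)^{-1}\,\mathbb E\big[(f^*-f^0)(x_1)\mathcal K_{x_1}\big],$$

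so $\|\bar g\|_{\mathcal H}\le C$. Thus $\lambda\bar g$ is the image under $\mathsf T$ of a bounded function. By (1), the derivatives of $\mathcal K_t$ up to order $2\alpha-1\ge\alpha$ are uniformly bounded. This gives the first bound.

The normal equations give

$$\Delta=(\lambda I+\hat\Sigma)^{-1}\,\frac1n\sum_{i=1}^n\Big\{\big(y_i-f^0(x_i)-\bar g(x_i)\big)\mathcal K_{x_i}-\lambda\bar g\Big\}.$$

The inverse has norm at most $1/\lambda$. The summands are i.i.d. and centered, and their conditional second moments given $x_1^n$ are at most $C$. The other two bounds follow.

## Appendix B: Proof of the bound (8)

This bound is a quantitative instance of the Schoenberg–Whitney interlacing principle for splines [dB01]. We need it to be uniform in the positions of the knots, which may be arbitrarily close to each other.

A barrier contains no query point and is disjoint from $\mathcal E$. By (1), each $v\in V^+$ agrees on a barrier with a polynomial of degree at most $2\alpha-1$. The $2\alpha$ anchors of the barrier are at least one cell apart. By Lagrange interpolation, at all points within $\ell\ge1$ blocks of the barrier, this polynomial is bounded by $C\ell^{2\alpha-1}$ times its largest absolute value at an anchor. This proves (8) when $S$ is a barrier.

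Now let $S$ be a run outside $\mathcal E$, and rescale it to $[0,1]$. Let $Q_-$ and $Q_+$ be the polynomials of its left and right barriers. Both are bounded on $[0,1]$ by

$$M_0=C\ell_S^{2\alpha-1}\max_{\text{anchors }x_i\text{ of }S}|v(x_i)|.$$

The run contains distinct query points $t_1,\dots,t_r$, with $r\le2\alpha$, and no other knots of $v$. By (1), there are coefficients $c_j$ such that

$$v(x)=Q_-(x)+\sum_{j=1}^rc_j(x-t_j)_+^{2\alpha-1}\ \text{ on }[0,1],\qquad Q_+(x)-Q_-(x)=\sum_{j=1}^rc_j(x-t_j)^{2\alpha-1}.$$

The coefficients of $Q_+-Q_-$ are at most $CM_0$ in absolute value. Comparing coefficients in the second identity gives

$$\Big|\sum_jc_jt_j^{\,l}\Big|\le CM_0\qquad\text{for }0\le l\le2\alpha-1.$$

Fix $x\in[0,1]$. The function $t\mapsto(x-t)_+^{2\alpha-1}$ has bounded derivatives up to order $2\alpha-2$, and the last of these is Lipschitz. Its divided differences of order at most $2\alpha-1$ are therefore bounded by $C$. By Newton's formula, it agrees at $t_1,\dots,t_r$ with a polynomial $\sum_{l\le2\alpha-1}\gamma_lt^l$ that has $|\gamma_l|\le C$. Consequently,

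$$|v(x)-Q_-(x)|=\Big|\sum_l\gamma_l\sum_jc_jt_j^{\,l}\Big|\le CM_0,$$

which proves (8). ∎
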